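\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Two Environments Suffice for Symplectic Mixing:\\ A Classification of Jacobian Constraints in Nonlinear ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear independent component analysis (ICA) can be made identifiable by observing the sources in several environments, or by constraining the mixing function. We determine the exact trade-off between these two remedies for every constraint that confines the Jacobian to a closed, connected, irreducible matrix group. With $n$ sources, the number of environments needed for generic identifiability is always $1$, $2$, $n$ or $n+1$. We prove that (i) symplectic mixing is identifiable from two environments in every even dimension, up to permutation, scale and shift, with an explicit criterion for Gaussian sources; (ii) volume-preserving mixing needs exactly $n$ environments, and with fewer it is unidentifiable for all smooth positive source densities that vanish at infinity; (iii) one environment suffices exactly when the class contains no compactly supported deformation; and (iv) under symplectic mixing, two environments also recover the Markov network of dependent latent variables. The competing model may have arbitrary source distributions. The main tool is a counting principle: any $n+1$ independent differential invariants of the densities force generic identifiability.
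\end{abstract}

\section{Introduction}
\label{sec:intro}

Recovering $n$ independent sources $z$ from a nonlinear mixture $x=f(z)$ always has a price, because the problem has infinitely many solutions without further assumptions \citep{HP99}. One way to pay is with data. If the source distribution varies enough across $2n+1$ labelled environments, any smooth invertible mixing can be identified \citep{HST19}. The number of environments then grows with the dimension.

The other way is to restrict the mixing. Linear and conformal maps are identifiable from one environment \citep{Comon94,BBS22}, but these families are finite-dimensional. Volume-preserving maps are flexible, and they have been proposed as a middle course \citep{SRK20,Yang22}. They are not identifiable from one environment \citep{BBS22}. This leaves a basic question: how many environments does a given constraint save, and can a flexible constraint bring the number down to a constant?

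We answer this question for constraints of the form
\[
Df(z)\in G\qquad\text{for all }z\in\R^n,
\]
where $G$ is a closed connected matrix group with no nontrivial invariant subspace. The group property means that the constraint survives composition and inversion, so a deep invertible network can enforce it layer by layer. The absence of an invariant subspace means that no triangular or block structure is built in. Write $m(G)$ for the least number of environments that gives generic identifiability (Definition~\ref{def:generic}). Our main result, Theorem~\ref{thm:hierarchy}, is the following exhaustive table.

\begin{center}
\begin{tabular}{llc}
\hline
Mixing class & Group $G$ & $m(G)$\\
\hline
Rigid (e.g., conformal or holomorphic) & every group not listed below & $1$\\
Symplectic, possibly up to scale ($n\ge4$) & $\Sp(\Omega)$ or $\R_{>0}\cdot\Sp(\Omega)$ & $2$\\
Volume-preserving & $\SL_n$ & $n$\\
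Unconstrained (the baseline) & $\GL_n^+$ & $n+1$\\
\hline
\end{tabular}
\end{center}

The two middle rows differ for a simple reason.

\begin{enumerate}
\item \textbf{Volume Preservation Saves One Environment.} A general change of variables preserves only ratios of densities. A volume-preserving one also preserves the densities themselves, which gives one more invariant function. With fewer than $n$ environments, mass can still circulate along their common level sets.

\item \textbf{Symplectic Structure Saves All but Two.} A symplectic map also preserves Poisson brackets. Two negative log-densities $U_1,U_2$ therefore generate the infinite sequence of invariants
\[
\{U_2,U_1\},\quad \{\{U_2,U_1\},U_1\},\quad\dots
\]
These take the place of the missing environments.
\end{enumerate}

\noindent\textbf{Summary of the Analysis:}
\begin{enumerate}
\item \textbf{Counting Principle (Sec.~\ref{sec:theory}):} Generic identifiability follows from $n+1$ independent invariants (Theorem~\ref{thm:count}). The invariants need not be sums of functions of single sources.
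\item \textbf{Symplectic Mixing (Sec.~\ref{sec:symp}):} Two environments suffice for generic sources (Theorem~\ref{thm:symp}), for explicit Gaussian sources (Theorem~\ref{thm:gauss}), and for latent Markov networks (Theorem~\ref{thm:markov}).
\item \textbf{The Other Classes (Sec.~\ref{sec:other}):} We give upper bounds for all remaining groups (Theorems~\ref{thm:vol} and~\ref{thm:rigid}).
\item \textbf{Matching Lower Bounds (Sec.~\ref{sec:lower}):} With fewer environments, a localized deformation leaves every distribution unchanged (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:related} compares these results with earlier work, and Section~\ref{sec:model} defines the model. Sections~\ref{sec:theory} to~\ref{sec:lower} contain the proofs. Section~\ref{sec:conclusion} describes what remains open.

\section{Related Work}
\label{sec:related}

\subsection{Constrained Mixing vs.\ Auxiliary Variables}

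\textbf{Many Environments:} For unconstrained mixing and nonparametric sources, the variability condition of \citet{HST19} uses $2n+1$ environments. For exponential families with $k$ statistics per source, the count is $nk+1$ \citep{HM16,KKMH20}. Interventions on individual sources also use a number of datasets linear in $n$ \citep{Liang23}. For dependent latent variables with Markov network $\Gamma$, \citet{ZXNZ24} use $2n+|\Gamma|+1$ environments, where $|\Gamma|$ is the number of edges. See \citet{Forre26} for a recent account of ICA.

\textbf{One Environment:} Positive results cover linear maps \citep{Comon94}, conformal maps \citep{HP99,BBS22}, and sparse Jacobians \citep{ZNZ22}. Others pair a mixing class with a special source family, such as piecewise affine maps with Gaussian mixtures \citep{Kivva22}, or analytic maps with Laplace-like sources \citep{MH26}. Jacobians with orthogonal columns \citep{Gresele21} give a local form of identifiability \citep{BBS22}.

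\textbf{What Is New:} These results treat one class at a time. We find the exact number of environments for all irreducible group constraints. For the first row of the table, the earlier linear and conformal theorems have explicit hypotheses where ours are generic. Our result covers every rigid group, including the holomorphic ones, whose mixing classes can be infinite-dimensional.

\subsection{Symplectic vs.\ Volume-Preserving Mixing}

\textbf{Volume-Preserving Flows:} \citet{SRK20} use volume-preserving networks for nonlinear ICA, with the environment count of \citet{KKMH20}. \citet{Yang22} propose volume preservation as a way to work with as few as two Gaussian classes. \citet{BBS22} use divergence-free vector fields to show that one environment is not enough.

\textbf{Symplectic Flows:} Symplectic networks are a standard architecture for Hamiltonian systems \citep{Jin20}. \citet{LDZW20} train them as density models in order to extract independent collective modes.

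\textbf{What Is New:} For $n\ge3$, two Gaussian classes never give identifiability in the full volume-preserving class, and the correct count is $n$. A two-environment guarantee does hold for symplectic maps. Among the non-rigid constraints we classify, the symplectic ones are the only ones whose count does not grow with $n$.

\subsection{Geometric and Transversality Methods}

We use Cartan's classification of irreducible Lie algebras of infinite type as a cited result (Theorem~\ref{thm:cartan}). Our notion of genericity is a form of prevalence \citep{HSY92}. Dimension counts with polynomial perturbations, and the use of successive derivatives along a flow, come from embedding theory for dynamical systems \citep{Takens81,SYC91}. The additional difficulty here is that the competing model ranges over an infinite-dimensional set. We handle it by counting parameters on a grid, a device familiar from work on superpositions of functions. The lower bounds extend the construction of \citet{BBS22} using the vector fields of \citet{Nambu73}.

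\section{Nonlinear ICA with Jacobian Constraints}
\label{sec:model}

Throughout, $n\ge2$, and all functions and diffeomorphisms are $C^\infty$ unless stated otherwise.

\subsection{Sources, Environments, and Mixing}

A \emph{latent model} with $m$ environments is a tuple $U=(U_1,\dots,U_m)$ of functions on $\R^n$ such that $e^{-U_e}$ is integrable and $U_e(z)\to\infty$ as $|z|\to\infty$. In environment $e$, the latent vector $z$ has density proportional to $e^{-U_e}$. We call $U$ a \emph{source model} if the coordinates are independent in each environment, that is,
\[
U_e(z)=\sum_{i=1}^n U_{e,i}(z_i).
\]
The learner sees the law of $x=f(z)$ in each environment. The diffeomorphism $f$ is the same in all of them.

A competing mixing $\hat f$ explains the same data by the latent vector $w=\hat f^{-1}(x)$. Put $\varphi=f^{-1}\circ\hat f$, so that $z=\varphi(w)$. The density of $w$ is proportional to $e^{-\hat U_e}$, where
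\begin{equation}\label{eq:change}
\hat U_e=U_e\circ\varphi-\log|\det D\varphi| .
\end{equation}
We call $\varphi$ \emph{admissible} if the coordinates of $w$ are independent in every environment. Equivalently, $\partial_j\partial_k\hat U_e\equiv0$ for all $e$ and all $j\ne k$. Nothing else is assumed about the competing sources.

We call $\varphi$ \emph{coordinatewise} if $\varphi_i(w)=g_i(w_{\sigma(i)})$ for a permutation $\sigma$ and scalar functions $g_i$. A diffeomorphism is coordinatewise if and only if
\begin{equation}\label{eq:rows}
\partial_j\varphi_i\cdot\partial_k\varphi_i\equiv0\qquad\text{for all $i$ and all $j\neq k$}.
\end{equation}
Indeed, \eqref{eq:rows} says that each row of the invertible matrix $D\varphi$ has exactly one nonzero entry. The position of that entry is locally constant, hence constant.

\subsection{Constraint Classes}

For a closed connected subgroup $G\subset\GL_n(\R)$ with Lie algebra $\fg$, let
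\[
\cF_G=\{f:\R^n\to\R^n\text{ a diffeomorphism with }Df(z)\in G\text{ for all }z\}.
\]
This is a group under composition. Hence $f,\hat f\in\cF_G$ implies $\varphi\in\cF_G$, and every $\varphi\in\cF_G$ arises from some $\hat f\in\cF_G$. A source model is \emph{identifiable in $\cF_G$} if every admissible $\varphi\in\cF_G$ is coordinatewise.

The group $G$ is \emph{irreducible} if its only invariant subspaces are $0$ and $\R^n$. A \emph{symplectic form} is an invertible skew-symmetric matrix $\Omega$, and $\Sp(\Omega)=\{A:A^\top\Omega A=\Omega\}$. We write $\GL_n^+$ for the matrices of positive determinant.

The algebra $\fg$ has \emph{finite type} if, for some $\kappa$, no nonzero homogeneous polynomial vector field of degree $\kappa+1$ has its Jacobian in $\fg$ everywhere. In that case every vector field $Y$ with $DY\in\fg$ everywhere is a polynomial of degree at most $\kappa$, because its Taylor term of degree $\kappa+1$ vanishes at every point.

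\begin{theorem}[Cartan's Classification; \citealp{Cartan09,KN65,GQS67}]
\label{thm:cartan}
Let $G\subset\GL_n(\R)$ be closed, connected and irreducible. Then at least one of the following holds:
\begin{enumerate}
\item $\fg$ has finite type;
\item $G$ commutes with a real matrix $J$ satisfying $J^2=-\mathrm{Id}$;
\item $n\ge4$, and $G=\Sp(\Omega)$ or $G=\R_{>0}\cdot\Sp(\Omega)$ for a symplectic form $\Omega$;
\item $G=\SL_n$ or $G=\GL_n^+$.
\end{enumerate}
\end{theorem}

The theorem is often stated over $\mathbb C$, where the irreducible algebras of infinite type are $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{csp}$ and $\mathfrak{sp}$. The real version follows because the complexification is irreducible outside case~2. We call the groups in cases 1 and 2 \emph{rigid}. Note that in case~3 the form $\Omega$ need not be aligned with the source coordinates.

\subsection{Genericity and the Environment Number}

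Some sources must always be excluded, as Gaussians are in linear ICA. We do this by a finite-dimensional perturbation. Fix a graph $\Gamma$ on $\{1,\dots,n\}$. It has no edges whenever we speak of source models; edges are needed only for Section~\ref{subsec:markov}. A \emph{cell} $C$ is a vertex or an edge of $\Gamma$. Define
\begin{equation}\label{eq:tilt}
U^\theta_e(z)=U_e(z)+\sum_{C}e^{-|z_C|^2}P_{e,C}(z_C),
\end{equation}
where each $P_{e,C}$ is a polynomial of degree at most $M$, and $\theta$ lists all their coefficients. The added terms are bounded, so $U^\theta$ is again a latent model.

\begin{definition}[Genericity and Environment Number]
\label{def:generic}
A property holds for \emph{generic} models if there is $M_0$ such that, for every $M\ge M_0$ and every model $U$, it holds for $U^\theta$ for Lebesgue-almost every $\theta$. The \emph{environment number} $m(G)$ is the least $m\ge1$ such that generic source models with $m$ environments are identifiable in $\cF_G$.
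\end{definition}

\paragraph{Remark (Scope of ``generic'').} Only the true sources are perturbed, and the perturbation may be arbitrarily small. One null set of parameters serves for all true mixings, all competing mixings and all competing sources. The conclusion is global: $\hat f$ need not be close to $f$.

\section{Theoretical Analysis: Counting Invariants}
\label{sec:theory}

\subsection{Interpolation and Null Sets}

\begin{lemma}[Interpolation]
\label{lem:interp}
Let $C$ be a cell, let $z^1,\dots,z^L$ have distinct projections $z^a_C$, and let $M\ge2(r+1)L$. The derivatives of $e^{-|z_C|^2}P(z_C)$ in the variables $z_C$, of orders $0$ to $r$ at these $L$ points, can be prescribed arbitrarily with $\deg P\le M$.
\end{lemma}

\begin{proof}
The function $e^{-|z_C|^2}\prod_{b\ne a}|z_C-z_C^b|^{2(r+1)}$ is nonzero at $z^a$, and its derivatives of order at most $r$ vanish at the other points. Multiplying it by a polynomial of degree at most $r$ produces any prescribed derivatives at $z^a$. Sum over $a$.
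\end{proof}

\begin{lemma}[Generic Nonvanishing]
\label{lem:dense}
Let $Q$ be a polynomial in the first and second derivatives of $U_1,\dots,U_m$. Suppose that, for any fixed values of the mixed second derivatives, $Q$ is a nonzero polynomial in the variables $\partial_iU_e$ and $\partial_i^2U_e$. Then for generic models, $Q\neq0$ on a dense subset of $\R^n$.
\end{lemma}

\begin{proof}
Fix $z$. By Lemma~\ref{lem:interp}, the vertex terms in \eqref{eq:tilt} can give $\partial_iU_e^\theta(z)$ and $\partial_i^2U_e^\theta(z)$ arbitrary values, and they leave mixed derivatives unchanged. So the value of $Q$ at $z$ is a nonzero polynomial in $\theta$, and its zero set is null. Take the union over $z\in\mathbb Q^n$.
\end{proof}

\begin{lemma}[More Equations than Unknowns]
\label{lem:null}
Let $F:\R^s\times\R^t\to\R^c$ be smooth, with $c>t$. Consider the set of $\theta\in\R^s$ for which some $y\in\R^t$ satisfies $F(\theta,y)=0$ with $D_\theta F(\theta,y)$ surjective. This set is Lebesgue null.
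\end{lemma}

\begin{proof}
By the implicit function theorem, the pairs $(\theta,y)$ in question form a submanifold of dimension $s+t-c<s$, possibly empty. Its projection to $\R^s$ is null.
\end{proof}

\subsection{The Counting Principle}

Fix an order $r$. Let $\cJ U(z)\in\R^N$ be the \emph{jet} of $U$ at $z$, meaning the list of all partial derivatives of $U_1,\dots,U_m$ of orders $0$ to $r$. Let $E_i\subset\R^N$ be the subspace of jets of tuples that depend only on $z_i$.

Consider a smooth map $I:\R^B\times\R^N\to\R^{n+1}$, whose first argument is a finite-dimensional parameter. A point $z$ is \emph{$i$-regular} for $\gamma\in\R^B$ if the derivative of $I(\gamma,\cdot)$ at $\cJ U(z)$ maps $E_i$ onto $\R^{n+1}$. In words, the $i$th source alone can move the $n+1$ components of $I$ independently. This is an open condition on $z$.

\begin{theorem}[Counting Principle]
\label{thm:count}
Fix $m$, $r$ and $I$. Generic latent models $U$ have the following property. Let $\varphi$ be a diffeomorphism, define $\hat U$ by \eqref{eq:change}, and suppose that for some $\gamma,\hat\gamma\in\R^B$,
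\begin{equation}\label{eq:inv}
I\bigl(\gamma,\cJ U(\varphi(w))\bigr)=I\bigl(\hat\gamma,\cJ\hat U(w)\bigr)\qquad\text{for all }w.
\end{equation}
Suppose also that, for every $i$, the points that are $i$-regular for $\gamma$ are dense. If $j\neq k$ and $\partial_j\partial_k\hat U_e\equiv0$ for all $e$, then
\begin{equation}\label{eq:products}
\partial_j\varphi_i\cdot\partial_k\varphi_{i'}\equiv0\qquad\text{whenever $i=i'$ or $\{i,i'\}$ is an edge of $\Gamma$}.
\end{equation}
In particular, if such a $\varphi$ is admissible, it is coordinatewise.
\end{theorem}

\begin{proof}
We evaluate \eqref{eq:inv} on a $K\times K$ grid. Each grid point supplies $n+1$ equations and $n$ unknowns, while the competing model supplies only $O(K)$ unknowns in total.

\textbf{Step 1: The Exceptional Set.}
Put $K=2B+2N+1$ and $M_0=2(r+1)K^2$. Fix $M\ge M_0$ and an unperturbed model $U$. Introduce the unknown
\[
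y=\bigl(\gamma,\hat\gamma,(\lambda_a)_{a\le K},(\mu_b)_{b\le K},(z^{ab})_{a,b\le K}\bigr),\qquad \lambda_a,\mu_b\in\R^N,\quad z^{ab}\in\R^n,
\]
and define $F=(F_{ab})_{a,b\le K}$ by
\[
F_{ab}(\theta,y)=I\bigl(\gamma,\cJ U^\theta(z^{ab})\bigr)-I(\hat\gamma,\lambda_a+\mu_b).
\]
There are $(n+1)K^2$ equations, and $y$ has $2B+2KN+nK^2$ coordinates. Since $K^2>2B+2KN$, Lemma~\ref{lem:null} gives a null set $\mathcal N$ of parameters $\theta$. This set does not depend on $\varphi$.

Now suppose that $U^\theta$ and $\varphi$ satisfy the hypotheses, but \eqref{eq:products} fails for some $i,i'$. We show that $\theta\in\mathcal N$.

\textbf{Step 2: Choosing the Grid.}
Let $C=\{i,i'\}$, which is a cell. The set where $\partial_j\varphi_i\,\partial_k\varphi_{i'}\neq0$ is open and nonempty. It therefore contains a point $w^0$ such that $\varphi(w^0)$ is $i$-regular. Choose a linear combination $\ell$ of $\varphi_i$ and $\varphi_{i'}$ with $\partial_j\ell(w^0)\ne0$ and $\partial_k\ell(w^0)\ne0$. This is possible because each requirement excludes only a proper subspace of coefficients.

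Freeze all coordinates except $w_j,w_k$ at their values in $w^0$. Take a small open rectangle around $w^0$ on which regularity and both inequalities persist. For $s_1,\dots,s_K$ and $t_1,\dots,t_K$ in its two sides, let $w^{ab}$ be the point with $(w_j,w_k)=(s_a,t_b)$. If $(a,b)\neq(a',b')$, the function $\ell(w^{ab})-\ell(w^{a'b'})$ of $(s,t)\in\R^{2K}$ has nonvanishing gradient, so its zero set is null. We can thus choose the grid so that the $K^2$ values $\ell(w^{ab})$ are distinct. The points $z^{ab}=\varphi(w^{ab})$ are then $i$-regular and have distinct projections $z_C^{ab}$.

\textbf{Step 3: The Competing Model on the Grid.}
Every partial derivative of every $\hat U_e$ is annihilated by $\partial_j\partial_k$. On the rectangle, it is therefore a function of $w_j$ plus a function of $w_k$. Hence $\cJ\hat U(w^{ab})=\lambda_a+\mu_b$ for some vectors $\lambda_a,\mu_b\in\R^N$. With these choices, \eqref{eq:inv} gives $F(\theta,y)=0$.

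\textbf{Step 4: Surjectivity.}
By Lemma~\ref{lem:interp}, varying the polynomials $P_{e,C}$ changes the $K^2$ jets $\cJ U^\theta(z^{ab})$ by independently prescribed elements of $E_i$. Each $z^{ab}$ is $i$-regular, so $D_\theta F(\theta,y)$ is surjective. Thus $\theta\in\mathcal N$.

\textbf{Conclusion:} For $\theta\notin\mathcal N$, \eqref{eq:products} holds. For admissible $\varphi$ it holds for all $j\ne k$, which gives \eqref{eq:rows}.
\end{proof}

\section{Two-Environment Identifiability for Symplectic Mixing}
\label{sec:symp}

In this section $n=2d$ is even.

\subsection{Generic Sources}

\begin{theorem}[Two Environments Suffice]
\label{thm:symp}
Generic source models with two environments have the following property. If $\varphi$ is admissible and
\begin{equation}\label{eq:sympl}
D\varphi^\top\,\Omega\,D\varphi\equiv\hat\Omega
\end{equation}
for some symplectic forms $\Omega$ and $\hat\Omega$, then $\varphi$ is coordinatewise and affine.
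\end{theorem}

\begin{proof}
\textbf{Step 1: The Invariants.}
Put $\Pi=\Omega^{-1}$ and $\hat\Pi=\hat\Omega^{-1}$. Inverting \eqref{eq:sympl} gives $D\varphi\,\hat\Pi\,D\varphi^\top=\Pi$. Taking determinants shows that $|\det D\varphi|$ is constant, so $\hat U_e=U_e\circ\varphi+\text{const}$. Define the Hamiltonian vector fields
\[
X=\Pi\nabla U_1,\qquad \hat X=\hat\Pi\nabla\hat U_1,
\]
acting on functions by $Xu=X\cdot\nabla u$. Then
\[
D\varphi\,\hat X=D\varphi\,\hat\Pi\,D\varphi^\top(\nabla U_1\circ\varphi)=X\circ\varphi .
\]
Hence $\hat X(u\circ\varphi)=(Xu)\circ\varphi$ for every $u$. By induction, $\hat X^k\hat U_2=(X^kU_2)\circ\varphi$ for all $k\ge1$. So \eqref{eq:inv} holds with $\gamma=\Pi$, $\hat\gamma=\hat\Pi$ and
\[
I=(XU_2,\,X^2U_2,\,\dots,\,X^{n+1}U_2).
\]
This is a polynomial in $\Pi$ and in the jet of order $r=n+1$.

\textbf{Step 2: Regular Points.}
Add a function $\delta(z_i)$ to $U_2$. The field $X$ does not change, and the $k$th component of $I$ changes by
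\[
X^k\delta=(X_i)^k\,\delta^{(k)}+\text{a linear combination of }\delta',\dots,\delta^{(k-1)} .
\]
This system is triangular in $\delta',\dots,\delta^{(n+1)}$. So $z$ is $i$-regular whenever $X_i(z)\neq0$.

\textbf{Step 3: Density.}
By Lemma~\ref{lem:dense}, generically $\det\nabla^2U_1\ne0$ on a dense set. If $X_i$ vanished on an open set, then differentiating would show that the $i$th row of $\Pi$ annihilates $\nabla^2U_1$ there. That row is nonzero, so this is impossible. The $i$-regular points are therefore dense, for all invertible $\Pi$ at once.

\textbf{Conclusion:} Theorem~\ref{thm:count} gives $\varphi_i(w)=g_i(w_{\sigma(i)})$. For each $i$, choose $l\neq i$ with $\Omega_{il}\ne0$. By \eqref{eq:sympl}, the product $g_i'(w_{\sigma(i)})\,g_l'(w_{\sigma(l)})$ is a nonzero constant. Its factors depend on different variables, so $g_i'$ is constant.
\end{proof}

Since both forms are arbitrary, the theorem allows an unknown linear mixing before the symplectic network. It also allows observations of higher dimension.

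\begin{corollary}[Linear Mixing Followed by a Symplectic Network]
\label{cor:network}
Consider mixings $f=S\circ A$, where $A\in\GL_n(\R)$ and $S:\R^{2d}\to\R^{2d'}$ is a proper embedding that preserves the canonical symplectic form. For generic source models with two environments, any mixing in this class that reproduces both data distributions with independent sources recovers the true sources up to permutation, scale and shift.
\end{corollary}

\begin{proof}
Let $\hat f=\hat S\circ\hat A$ be the competitor. The image of $f$ is the support of the data, so it lies in the closed set $\hat f(\R^n)$. Both images are connected closed $n$-dimensional submanifolds, so they coincide. Thus $\varphi=f^{-1}\circ\hat f$ is an admissible diffeomorphism. Pulling back the canonical form through $f\circ\varphi=\hat f$ gives \eqref{eq:sympl} with $\Omega=A^\top\Omega_0A$ and $\hat\Omega=\hat A^\top\Omega_0\hat A$, where $\Omega_0$ is the canonical form on $\R^{2d}$.
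\end{proof}

For example, $S$ may be any composition of the layers $(q,p)\mapsto(q,p+\nabla V(q))$ and $(q,p)\mapsto(q+\nabla V(p),p)$, with an arbitrary smooth network $V$ in each layer.

\subsection{An Explicit Criterion for Gaussian Sources}

When the sources form canonical pairs $z=(q_1,p_1,\dots,q_d,p_d)$, genericity can be replaced by a condition that is easy to check. We first need a lemma.

\begin{lemma}[Additive Squares]
\label{lem:square}
Partition the coordinates of $w$ into blocks $w_{[1]},\dots,w_{[L]}$. If a continuous function $g$ takes both signs and $g^2=\sum_bF_b(w_{[b]})$, then $g$ depends on only one block.
\end{lemma}

\begin{proof}
Choose a zero $w^*$ of $g$, and normalize so that $F_b(w^*_{[b]})=0$ for all $b$. Varying one block at a time shows that $F_b\ge0$. So the zero set of $g$ is the product $Z=\prod_bZ_b$ of the zero sets of the $F_b$.

Suppose there are $b\ne c$ and points $u\notin Z_b$, $v\notin Z_c$. The slices $\{w_{[b]}=u\}$ and $\{w_{[c]}=v\}$ are connected, intersect each other, and avoid $Z$. Every point outside $Z$ lies on a slice $\{w_{[a]}=\text{const}\}$ that avoids $Z$, and this slice meets one of the first two. So $\{g\neq0\}$ is connected, which contradicts the change of sign.

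Hence $g^2$ depends on one block only. When that block is fixed, $g$ is continuous and takes at most two values, so it is constant.
\end{proof}

\begin{theorem}[Two Gaussian Environments]
\label{thm:gauss}
Let
\[
U_1=\tfrac12\sum_{a=1}^d(\alpha_aq_a^2+\beta_ap_a^2),\qquad U_2=\tfrac12\sum_{a=1}^d(\alpha_a'q_a^2+\beta_a'p_a^2),
\]
with positive coefficients. Assume that:
\begin{enumerate}
\item the products $\alpha_a\beta_a$ are distinct;
\item $\Delta_a:=\alpha_a'\beta_a-\beta_a'\alpha_a\neq0$ for every $a$.
\end{enumerate}
Then every admissible $\varphi$ that preserves the canonical form $\sum_a\dd q_a\wedge\dd p_a$ is coordinatewise and affine.
\end{theorem}

\begin{proof}
Let $\{u,v\}=\sum_a(\partial_{q_a}u\,\partial_{p_a}v-\partial_{p_a}u\,\partial_{q_a}v)$. Let $\mathfrak a$ be the smallest vector space of functions that contains $U_1,U_2$ and is closed under this bracket.

\textbf{Step 1: Isolating Each Source.}
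With $Xu=\{u,U_1\}$, direct computation gives
\[
XU_2=\sum_a\Delta_aq_ap_a,\qquad X(q_ap_a)=\beta_ap_a^2-\alpha_aq_a^2,\qquad X^2(q_ap_a)=-4\alpha_a\beta_a\,q_ap_a .
\]
Thus $X^{2k+1}U_2=\sum_a\Delta_a(-4\alpha_a\beta_a)^kq_ap_a$. For $k=0,\dots,d-1$, this is an invertible Vandermonde system. So $q_ap_a\in\mathfrak a$, and hence $\alpha_aq_a^2-\beta_ap_a^2\in\mathfrak a$. Moreover,
\[
\{\alpha_aq_a^2-\beta_ap_a^2,\;q_ap_a\}=2\alpha_aq_a^2+2\beta_ap_a^2 .
\]
It follows that $q_a^2$ and $p_a^2$ lie in $\mathfrak a$.

\textbf{Step 2: Recovering the Pairs.}
The functions $U_e\circ\varphi=\hat U_e$ are sums of functions of single canonical pairs of $w$. Such sums are closed under the bracket, and $\varphi$ preserves the bracket. So $u\circ\varphi$ is such a sum for every $u\in\mathfrak a$. By Lemma~\ref{lem:square}, each of $q_a\circ\varphi$ and $p_a\circ\varphi$ depends on a single pair. Their bracket is $1$, so it is the same pair. Since $D\varphi$ is invertible, different indices $a$ use different pairs.

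\textbf{Step 3: Splitting Each Pair.}
Freeze all pairs except the one used by $a$. By admissibility, both $(\alpha_aq_a^2+\beta_ap_a^2)\circ\varphi$ and $(\alpha'_aq_a^2+\beta'_ap_a^2)\circ\varphi$ are sums of functions of single coordinates. Since $\Delta_a\ne0$, so are $q_a^2\circ\varphi$ and $p_a^2\circ\varphi$. Lemma~\ref{lem:square} shows that $\varphi$ is coordinatewise. It is affine by the last argument in the proof of Theorem~\ref{thm:symp}.
\end{proof}

Condition 2 is necessary. If $\Delta_a=0$, the Hamiltonian flow of $\alpha_aq_a^2+\beta_ap_a^2$ preserves both distributions and mixes $q_a$ with $p_a$.

\subsection{Extension to Dependent Latent Variables}
\label{subsec:markov}

The \emph{Markov network} of a latent model joins distinct $i$ and $i'$ when $\partial_i\partial_{i'}U_e\not\equiv0$ for some $e$. We now let $\Gamma$ be any graph, and consider models whose Markov network is contained in $\Gamma$. The perturbation \eqref{eq:tilt} preserves this property. Let $\Gamma[i]$ consist of $i$ and its neighbors. The passage from \eqref{eq:products} to graph recovery below follows \citet{ZXNZ24}.

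\begin{theorem}[Markov Networks from Two Environments]
\label{thm:markov}
Generic such models with two environments have the following property. Let $\varphi$ be a diffeomorphism satisfying \eqref{eq:sympl}, and let $\hat\Gamma$ be the Markov network of $\hat U$. Then:
\begin{enumerate}
\item $\hat\Gamma$ contains a copy of $\Gamma$. In particular, the graphs are isomorphic if $|\hat\Gamma|\le|\Gamma|$.
\item If $|\hat\Gamma|\le|\Gamma|$ and $\Gamma[i]\not\subset\Gamma[l]$ for all $i\ne l$, then $\varphi$ is coordinatewise and affine.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--3 of the proof of Theorem~\ref{thm:symp} do not use independence. So \eqref{eq:products} holds for every pair $j\ne k$ that is not an edge of $\hat\Gamma$. Fix $w$. Since $\det D\varphi(w)\ne0$, there is a permutation $\sigma$ with $\partial_{\sigma(i)}\varphi_i(w)\neq0$ for all $i$.

\textbf{(1)} If $\{i,i'\}$ is an edge of $\Gamma$, then \eqref{eq:products} fails for $j=\sigma(i)$ and $k=\sigma(i')$. So $\{\sigma(i),\sigma(i')\}$ is an edge of $\hat\Gamma$.

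\textbf{(2)} Now $\sigma$ is an isomorphism. Suppose $\partial_{\sigma(l)}\varphi_i(w)\ne0$. For every $i'\in\Gamma[i]$, the product $\partial_{\sigma(l)}\varphi_i\,\partial_{\sigma(i')}\varphi_{i'}$ is nonzero at $w$. So $\sigma(l)$ and $\sigma(i')$ are equal or adjacent, which means $i'\in\Gamma[l]$. Thus $\Gamma[i]\subset\Gamma[l]$, and $l=i$. Since $w$ was arbitrary, \eqref{eq:rows} holds. The map is affine as before.
\end{proof}

\section{Identifiability for the Remaining Constraint Classes}
\label{sec:other}

\subsection{Volume-Preserving and Unconstrained Mixing}

\begin{theorem}[Determinant Invariants]
\label{thm:vol}
Generic source models with $n$ environments are identifiable in $\cF_{\SL_n}$. Generic source models with $n+1$ environments are identifiable in $\cF_{\GL_n^+}$.
\end{theorem}

\begin{proof}
In the first case, put $R_e=U_e$ and $W=0$. In the second, put $R_e=U_e-U_{n+1}$ and $W=U_{n+1}$. In both cases $R=(R_1,\dots,R_n)$. Define $\hat R,\hat W$ from $\hat U$ in the same way. By \eqref{eq:change},
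\[
\hat R=R\circ\varphi,\qquad e^{\hat W}\det D\varphi=e^{W\circ\varphi}.
\]
So the map $I=(R_1,\dots,R_n,\,e^W\det DR)$ satisfies \eqref{eq:inv}, with $r=1$ and no parameter.

Every point with $\det DR\neq0$ is $i$-regular. Indeed, changing the values of $U_{1,i},\dots,U_{n,i}$ moves the first $n$ components freely and fixes the last. Changing their first derivatives so as to rescale the $i$th column of $DR$ moves only the last. By Lemma~\ref{lem:dense}, such points are generically dense. Theorem~\ref{thm:count} applies.
\end{proof}

Orientation plays no role here, since reflecting one competing source reverses the sign of $\det D\varphi$ and preserves admissibility.

\subsection{Rigid Mixing}

\begin{theorem}[One Environment for Rigid Classes]
\label{thm:rigid}
If $G$ is rigid, then generic source models with one environment are identifiable in $\cF_G$. Moreover, the identity is the only element of $\cF_G$ that equals the identity outside a compact set.
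\end{theorem}

\begin{proof}
We drop the environment index and write $U=\sum_iu_i(z_i)$.

\textbf{(1) Finite Type.}
For $\varphi\in\cF_G$, define the vector fields $Y^{(j)}=(\partial_j\varphi)\circ\varphi^{-1}$. Since $D\varphi$ takes values in $G$,
\[
DY^{(j)}\circ\varphi=(\partial_jD\varphi)(D\varphi)^{-1}\in\fg .
\]
So each $Y^{(j)}$ is a polynomial field of degree at most $\kappa$. If $\varphi$ is the identity outside a compact set, these polynomial fields must be the constant coordinate fields. Then $\varphi$ is the identity everywhere.

Taking traces gives $\partial_j\log|\det D\varphi|=(\dv Y^{(j)})\circ\varphi$. By \eqref{eq:change}, admissibility therefore means that
\begin{equation}\label{eq:finite}
Y^{(k)}\bigl(Y^{(j)}U-\dv Y^{(j)}\bigr)\equiv0\qquad\text{for }j\neq k .
\end{equation}
The coefficient of $u_i''$ on the left is $Y^{(j)}_iY^{(k)}_i$.

Let $t$ be the dimension of the space of pairs of polynomial fields of degree at most $\kappa$, and let $M\ge6(t+1)$. For a fixed tuple of $t+1$ points in $\mathbb Q^n$, let $F(\theta,y)$ list the values at these points of the left side of \eqref{eq:finite}, with $U^\theta$ in place of $U$ and an arbitrary pair $y$ of such fields. Lemma~\ref{lem:null} gives a null set of $\theta$. Let $\mathcal N$ be the union of these null sets over all tuples.

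Suppose $\varphi\in\cF_G$ is admissible for $U^\theta$ and not coordinatewise. By \eqref{eq:rows}, some product $Y^{(j)}_iY^{(k)}_i$ with $j\neq k$ is nonzero on an open set. Choose $t+1$ rational points in that set with distinct $i$th coordinates. For this tuple and $y=(Y^{(j)},Y^{(k)})$, we have $F(\theta,y)=0$. By Lemma~\ref{lem:interp}, we can vary $u_i''$ freely at these points while fixing $u_i'$ there. So $D_\theta F$ is surjective, and $\theta\in\mathcal N$.

\textbf{(2) Complex Type.}
Suppose $G$ commutes with $J$, where $J^2=-\mathrm{Id}$. Then $n=2d$, and every $\varphi\in\cF_G$ is holomorphic on $(\R^n,J)\cong\mathbb C^d$. The statement about compact sets follows from the identity theorem.

Write $\dd^cv=-\dd v\circ J$, and let $\mathrm{vol}=\dd z_1\wedge\dots\wedge\dd z_n$. Define a second-order operator $\cL_U$ by
\[
(\dd\dd^cU)^{d-1}\wedge\dd\dd^cv=(\cL_Uv)\,e^{-U}\,\mathrm{vol}.
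\]
Pullback by a holomorphic map commutes with $\dd\dd^c$. Also, $\det D\varphi$ is the squared modulus of a nonvanishing holomorphic function, so $\dd\dd^c\log\det D\varphi=0$. By \eqref{eq:change},
\[
\varphi^*(\dd\dd^cU)=\dd\dd^c\hat U,\qquad\varphi^*(e^{-U}\mathrm{vol})=e^{-\hat U}\mathrm{vol}.
\]
It follows that $(\cL_UU)\circ\varphi=\cL_{\hat U}\hat U$, and that $(\cL_Uv)\circ\varphi=\cL_{\hat U}(v\circ\varphi)$ for every $v$. Hence
\[
I=(\cL_UU,\,\cL_U^2U,\,\dots,\,\cL_U^{n+1}U)
\]
satisfies \eqref{eq:inv}. Its $k$th component is a polynomial in $e^U$ and the derivatives of $U$ of order at most $2k$.

It remains to find regular points. Let $\eta_i=\dd z_i\wedge\dd^cz_i$, so that $\dd\dd^cU=\sum_lu_l''\eta_l$. The coefficient $a_i$ of $\partial_i^2$ in $\cL_U$ is given by
\[
\Bigl(\sum_lu_l''\eta_l\Bigr)^{d-1}\wedge\eta_i=a_i\,e^{-U}\,\mathrm{vol}.
\]
The derivative of $\cL_UU$ with respect to $u_i''$ is $d\cdot a_i$. In $\cL_U^kU$, the variable $u_i^{(2k)}$ appears only when all $2k-2$ further derivatives fall on this occurrence of $u_i''$. So the Jacobian of $I$ with respect to $u_i^{(2)},u_i^{(4)},\dots,u_i^{(2n+2)}$ is triangular, with diagonal entries $d\cdot a_i^k$. Every point with $a_i\neq0$ is therefore $i$-regular.

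Finally, $\eta_i(v,Jv)=v_i^2+(Jv)_i^2$. So $\eta_i$ is a nonzero semipositive $(1,1)$-form, and $\eta=\sum_l\eta_l$ is positive definite. Diagonalizing them simultaneously gives $\eta^{d-1}\wedge\eta_i\ne0$. Thus $a_ie^{-U}$ is a polynomial in $(u_1'',\dots,u_n'')$ that is nonzero at $(1,\dots,1)$. By Lemma~\ref{lem:dense}, regular points are generically dense, and Theorem~\ref{thm:count} applies.
\end{proof}

\section{Lower Bounds and the Complete Hierarchy}
\label{sec:lower}

\subsection{Deformations That Preserve Every Environment}

\begin{theorem}[Too Few Environments]
\label{thm:lower}
Let $U$ be any source model with $m$ environments. Assume one of the following:
\begin{enumerate}
\item $G=\Sp(\Omega)$ and $m=1$;
\item $G=\SL_n$ and $m\le n-1$;
\item $G=\GL_n^+$, $m=n$, and $|U_2(z)-U_1(z)|\to\infty$ as $|z|\to\infty$.
\end{enumerate}
Then some $\varphi\in\cF_G$ preserves all $m$ distributions, equals the identity outside a compact set, and is not coordinatewise. In particular, $U$ is not identifiable in $\cF_G$.
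\end{theorem}

\begin{proof}
Since $n\ge2$, a coordinatewise map that equals the identity outside a compact set is the identity. So it suffices to find a nonzero compactly supported vector field $X$ whose flow lies in $\cF_G$ and preserves the distributions. We then take $\varphi$ to be its flow for a short time. Below, $\chi$ denotes a compactly supported function on $\R$.

\textbf{(1) Symplectic Mixing.}
Let $X=\chi(U_1)\,\Omega^{-1}\nabla U_1$, with $\chi(U_1)\ne0$ at some point where $\nabla U_1\neq0$. This field has compact support because $U_1\to\infty$. It is the Hamiltonian field of a function of $U_1$. Its flow therefore preserves $\Omega$, volume and $U_1$.

\textbf{(2) and (3) Volume-Preserving and Unconstrained Mixing.}
In case 2, let $W=0$, and let $R_1,\dots,R_{n-1}$ list $U_1,\dots,U_m$, with repetitions if needed. In case 3, let $W=U_1$ and $R_e=U_{e+1}-U_1$. In both cases $|R_1|\to\infty$, and we need a flow that preserves the measure $e^{-W}\dd z$ and every $R_e$.

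For functions $g=(g_1,\dots,g_{n-1})$, define the vector field $X_g$ by
\[
X_gu=e^W\det(\nabla g_1,\dots,\nabla g_{n-1},\nabla u).
\]
It satisfies $\dv(e^{-W}X_g)=0$, because $\dd g_1\wedge\dots\wedge\dd g_{n-1}$ is closed. It annihilates every function whose gradient lies in the span of the $\nabla g_l$. Let $\rho$ be the maximal rank of $DR$, where $R=(R_1,\dots,R_{n-1})$, and let $z^0$ be a point where it is attained.

If $\rho=n-1$, take $X=\chi(R_1)X_R$ with $\chi(R_1(z^0))\ne0$. This field is nonzero, has compact support, and annihilates every $R_e$. Since $X_RR_1=0$, it also satisfies $\dv(e^{-W}X)=0$.

If $\rho\le n-2$, choose $\rho$ of the functions $R_e$ with independent gradients at $z^0$. By maximality of $\rho$, their gradients span all the $\nabla R_e$ on a small ball around $z^0$. Add linear functions to obtain $g_1,\dots,g_{n-2}$ with independent gradients at $z^0$. Let $g_{n-1}$ be compactly supported in the ball, with gradient at $z^0$ independent of the others. Then $X=X_g$ has the required properties.
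\end{proof}

\paragraph{Example (Two Gaussian classes).} Let $n=3$, $U_1=\frac12|z|^2$ and $U_2=\frac12z^\top Az$, where $A$ is diagonal with distinct positive entries $a_1,a_2,a_3$. Euler's rigid-body equation $\dot z=z\times Az$ preserves volume, $U_1$ and $U_2$. Since $\dot z_1=(a_3-a_2)z_2z_3$, its short-time flow is not coordinatewise. So two centered Gaussian classes with distinct variance ratios do not identify a volume-preserving mixing, even when the mixing is analytic and the source distributions are known. Extending the flow by the identity gives the same conclusion for all $n\ge3$.

\subsection{The Environment Hierarchy}

\begin{theorem}[Classification of Environment Numbers]
\label{thm:hierarchy}
Let $n\geq 2$, and let $G\subset\GL_n(\R)$ be closed, connected and irreducible. Exactly one of the following holds:
\begin{enumerate}
\item \textbf{Rigid:} $G$ is rigid, and $m(G)=1$.
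\item \textbf{Symplectic:} $n\ge4$, $G$ is $\Sp(\Omega)$ or $\R_{>0}\cdot\Sp(\Omega)$, and $m(G)=2$.
\item \textbf{Volume-Preserving:} $G=\SL_n$, and $m(G)=n$.
\item \textbf{Unconstrained:} $G=\GL_n^+$, and $m(G)=n+1$.
\end{enumerate}
Moreover, $m(G)=1$ if and only if the identity is the only element of $\cF_G$ that equals the identity outside a compact set.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cartan}, the four types of group exhaust all possibilities.

\textbf{(1)} This is Theorem~\ref{thm:rigid}.

\textbf{(2)} Regard $\Omega$ as a constant $2$-form. Every $\varphi\in\cF_G$ satisfies $\varphi^*\Omega=c\,\Omega$ for a positive function $c$. Both sides are closed, so $\dd c\wedge\Omega=0$. Since $\Omega$ has rank at least $4$, this forces $\dd c=0$. Thus \eqref{eq:sympl} holds, and Theorem~\ref{thm:symp} gives $m(G)\le2$. Since $G\supset\Sp(\Omega)$, Theorem~\ref{thm:lower}(1) gives $m(G)\ge2$.

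\textbf{(3)} Combine Theorem~\ref{thm:vol} with Theorem~\ref{thm:lower}(2).

\textbf{(4)} Theorem~\ref{thm:vol} gives the upper bound, and Theorem~\ref{thm:lower}(2) rules out $m<n$. For $m=n$, take a source model with $U_1=|z|^2$ and $U_2=2|z|^2$. Every perturbation $U^\theta$ then satisfies the hypothesis of Theorem~\ref{thm:lower}(3).

\textbf{Conclusion:} In case 1, Theorem~\ref{thm:rigid} shows that there is no nontrivial compactly supported element. In cases 2--4, Theorem~\ref{thm:lower} provides one. This proves the last assertion and shows that the cases are disjoint.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined how many environments nonlinear ICA needs under every closed, connected, irreducible group constraint on the Jacobian. Two consequences bear on the design of invertible networks:
\begin{enumerate}
\item \textbf{Volume Preservation:} A unit determinant reduces the number of environments by only one.
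\item \textbf{Symplectic Structure:} A symplectic form reduces it to two, in every even dimension. The class still contains localized deformations and networks of any depth, and the remaining ambiguities are those of linear ICA.
\end{enumerate}

These results concern exact population distributions, and they assume that the true mixing satisfies the constraint. Three directions remain open.
\begin{enumerate}
\item \textbf{Finite Samples:} The symplectic invariants use derivatives up to order $n+1$. Our proof gives no rate of estimation, and the price of using few environments may be a large sample size.
\item \textbf{Reducible Groups:} Triangular and block constraints lie outside Theorem~\ref{thm:cartan}. Their environment numbers should depend on how the invariant subspaces sit relative to the sources.
\item \textbf{Constraints That Are Not Groups:} Maps whose Jacobians have orthogonal columns are not closed under composition, so our classification does not apply to them.
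\end{enumerate}

\end{document}
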